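\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Synchronization of Networks with Prescribed Degrees and Clustering Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atay, B\i y\i ko\u{g}lu and Jost showed that, under mild assumptions, a degree distribution has connected realizations with arbitrarily small Laplacian spectral gap, which therefore synchronize poorly. We ask how far this extends when the joint distribution of degrees and local clustering coefficients, with finite support, is prescribed exactly. If vertices of degree $d$ have clustering coefficient at most $1-6/\sqrt d$, there are arbitrarily large connected realizations with gap $O(n^{-2})$, where $n$ is the number of vertices. Our main result is that this range is optimal up to the constant $6$. There is $c>0$ such that, for every sufficiently large $k$, some distribution of clustering coefficients, all at most $1-c/\sqrt k$, is realized by arbitrarily large connected $k$-regular graphs, and every one of these graphs has gap at least $ck^{-5/2}$, whatever its size. Thus the exact numbers of edges and triangles at the vertices can force a connected network of bounded degree to be an expander.
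\end{abstract}

\section{Introduction}

Besides the vertex degrees, one of the statistics most often used to describe a network is its clustering. The clustering coefficient of a vertex is the proportion of pairs of its neighbors that are themselves adjacent. High clustering is part of the definition of small-world networks \cite{WS} and is observed in many social and biological networks \cite{Newman03}. There are also random graph models in which the number of triangles at each vertex is a parameter, along with the degree \cite{Newman09}. It is therefore of interest to know which global properties such numbers control. Van der Hoorn, Lippner and Mossel \cite{HLM} studied this question for typical regular graphs with a large total number of triangles.

For synchronization, the global quantity that matters is the spectral gap $\lambda_1$ of the Laplacian \cite{JostJoy}. Atay, B\i y\i ko\u{g}lu and Jost \cite{ABJ} proved that a wide class of degree sequences have connected realizations with $\lambda_1=O(1/|E|)$, where $|E|$ is the number of edges. Sharp bounds for regular graphs have since been obtained in \cite{Zhu,AG}. In \cite{ABJ2} it is argued that other statistics, including clustering, also fail to control $\lambda_1$, because a small local change can destroy the gap while leaving the statistics almost unchanged. The theorems of \cite{ABJ} say more than this, since they preserve the degrees \emph{exactly}. Their proof rewires edges, which destroys the triangles on those edges. This leaves open whether poor synchronizers still exist when the clustering coefficients must be preserved as well.

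We show that the answer changes when the clustering coefficients are allowed to come within order $d^{-1/2}$ of $1$, where $d$ is the degree. For a finitely supported distribution in which they are all at most $1-6/\sqrt d$, the conclusion of \cite{ABJ} holds, even with $\lambda_1=O(1/|E|^2)$. This is the easy half: it combines the rewiring of \cite{ABJ} with a construction of Caro, Lauri, Mifsud, Yuster and Zarb \cite{CLMYZ}. Our main result is that the statement becomes false if $6$ is replaced by a small positive constant, even for regular graphs. For every sufficiently large $k$ we construct a distribution of clustering coefficients in this larger range which has arbitrarily large connected $k$-regular realizations, all with $\lambda_1\geq ck^{-5/2}$.

It is known that richer local information can force a spectral gap. Margulis \cite{Margulis} derived expansion from Kazhdan's property~(T), and his argument applies to all finite connected covers of a suitable complex. The method of Garland \cite{Garland,Zuk,Oppenheim} derives a global gap from large gaps of the vertex neighborhoods. Expanders with regular neighborhoods are constructed in \cite{CLP}. In our setting, however, all that is known about a neighborhood is its number of vertices and edges, and nothing is prescribed about which kinds of vertices are adjacent. We prove that this information can nevertheless force the structure of a cover, so that the argument of Margulis applies, and that it can do so within a constant factor of the limit $6/\sqrt d$.

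\section{Clustering distributions}
\label{sec:dist}

All graphs are finite and simple. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. A \emph{non-edge} is a pair of distinct nonadjacent vertices, and $\partial Q$ is the number of edges leaving a vertex set $Q$. If $v$ has degree $d_v\geq2$ and lies in $t_v$ triangles, its \emph{type} is $(d_v,t_v)$ and its clustering coefficient is $t_v/\binom{d_v}{2}$. It is often easier to work with
\[
w_v=\binom{d_v}{2}-t_v,
\]
the number of non-edges in $N(v)$.

\begin{description}
\item[Definition] A \emph{clustering distribution} is a probability distribution $P$ with finite support and rational values on the pairs of integers $(d,t)$ with $d\geq2$ and $0\leq t\leq\binom d2$. A \emph{realization} of $P$ is a graph, of any size, in which the fraction of vertices of each type $(d,t)$ is exactly $P(d,t)$.
\end{description}

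Types whose clustering coefficient is not too close to $1$ are easy to realize. The next lemma is a small variant of \cite[Theorem~5.1]{CLMYZ} and uses the same products of complete graphs. For the remaining range see also \cite{SX}.

\begin{lemma}
\label{lem:type}
Let $d\geq2$, and suppose $t=0$ or $0<t\leq(1-6/\sqrt d)\binom d2$. Then there is a connected graph, all of whose vertices have type $(d,t)$, with an edge that lies on a cycle but in no triangle.
\end{lemma}

\begin{proof}
We first write $t=\sum_i\binom{a_i}{2}$ with positive integers $a_i$ of sum $d-1$. Since terms $a_i=1$ can be appended, a sum of at most $d-1$ suffices, and we may assume $t>0$. Then $d>36$. Let $a_0$ be the largest integer with $\binom{a_0}{2}\leq t$. From
\[
(d-a_0)(d-1)\geq\binom d2-\binom{a_0}{2}\geq3\sqrt d\,(d-1)
\]
we get $a_0\leq d-3\sqrt d$. The remainder $r=t-\binom{a_0}{2}$ is less than $d$. By Gauss's theorem that every nonnegative integer is a sum of three triangular numbers, $r=\sum_{i=1}^3\binom{a_i}{2}$. Then $\sum_{i=1}^3(a_i-\frac12)^2=2r+\frac34\leq2d$, so $a_1+a_2+a_3\leq\frac32+\sqrt{6d}\leq3\sqrt d-1$, as required.

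Degrees and triangle counts add under Cartesian products. Hence every vertex of the product of $K_2$ with all the $K_{a_i+1}$ has type $(d,t)$. An edge in the direction of the first factor lies on a $4$-cycle and in no triangle.
\end{proof}

When the clustering coefficient is close to $1$, we shall need an exact count. Let $Q$ be a set of $k+1+\alpha$ vertices, all of degree $k$, where the integer $\alpha$ may be negative. For $v\in Q$ let
\[
I_v=N(v)\cap Q,\qquad H_v=Q\setminus N[v],\qquad Z_v=N(v)\setminus Q,\qquad e_v=|Z_v|.
\]
Thus $|I_v|=k-e_v$ and $|H_v|=\alpha+e_v$. Let $\tau_v$ and $\nu_v$ be the numbers of non-edges inside $H_v$ and $Z_v$, respectively, and put
\begin{equation}
\sigma_v=\sum_{u\in I_v}|Z_u\setminus Z_v|
=\partial Q-e_v-\sum_{u\in H_v}e_u-\sum_{u\in I_v}|Z_u\cap Z_v|.
\label{sigma}
\end{equation}

\begin{lemma}
\label{lem:count}
For every $v\in Q$,
\[
w_v=\frac{\alpha k-\partial Q}{2}-\frac{\alpha(\alpha-1)}{2}+e_v(k+1-\alpha-e_v)+\tau_v+\sigma_v+\nu_v.
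\]
\end{lemma}

\begin{proof}
The set $Q$ contains $(\alpha|Q|+\partial Q)/2$ non-edges. Of these, $\sum_{u\in H_v}(\alpha+e_u)-\tau_v$ meet $H_v$, and the others lie in $I_v$. There are $e_v(k-e_v)-\sum_{u\in I_v}|Z_u\cap Z_v|$ non-edges between $I_v$ and $Z_v$, and $\nu_v$ inside $Z_v$. Adding the three contributions to $w_v$ and using (\ref{sigma}) gives the formula.
\end{proof}

Finally, we say that a graph $Y$ is a \emph{cover} of a connected graph $X$ if there is a map $\phi:V(Y)\to V(X)$ which, for every vertex $y$, restricts to an isomorphism between the subgraphs induced on $N(y)$ and $N(\phi(y))$. Equivalently, $\phi$ is a graph covering in which all triangles lift to triangles. In particular, all its fibers have the same size.

\section{Constructing distributions that force a spectral gap}
\label{sec:main}

As in \cite{ABJ}, consider a network of coupled maps in which the state $\xi_v$ of the vertex $v$ is updated by
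\begin{equation}
\xi_v\longmapsto f(\xi_v)+\frac{\kappa}{d_v}\sum_{u\in N(v)}\bigl(f(\xi_u)-f(\xi_v)\bigr).
\label{coupled}
\end{equation}
Let $0=\lambda_0<\lambda_1\leq\dots\leq\lambda_{n-1}\leq2$ be the eigenvalues of the normalized Laplacian of a connected graph $G$. A synchronous orbit with Lyapunov exponent $\mu$ has all its transversal exponents negative when
\begin{equation}
|1-\kappa\lambda_i|<e^{-\mu}\qquad\text{for all }i\geq1;
\label{stable}
\end{equation}
see \cite{JostJoy}. For fixed $\mu>0$ this requires $\lambda_1$ to stay away from zero.

\begin{description}
\item[Definition] A clustering distribution is \emph{forcing} if it has arbitrarily large connected realizations, and $\lambda_1$ is bounded below by a positive constant on all its connected realizations.
\end{description}

We use the variational formula
\[
\lambda_1(G)=\min_g\frac{\mathcal E(g)}{\min_{z\in\mathbb R}\sum_v d_v(g(v)-z)^2},
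\qquad\mathcal E(g)=\sum_{uv\in E(G)}(g(u)-g(v))^2,
\]
where $g$ ranges over nonconstant functions. We also use the bound
\begin{equation}
\lambda_1(G)\leq\frac{2\,\partial S}{\sum_{v\in S}d_v}
\label{cheeger}
\end{equation}
for nonempty sets $S$ carrying at most half of the total degree \cite[Lemma~2.1]{Chung}.

\begin{lemma}
\label{lem:compare}
Let $Y$ be a connected subgraph of $G$ with at least two vertices. Suppose $V(G)$ is partitioned into sets $S_y\ni y$, $y\in V(Y)$, each of total degree at most $M$, such that every vertex of $S_y$ is joined to $y$ by a path of length at most two in $S_y$. Then $\lambda_1(G)\geq\lambda_1(Y)/(10M)$.
\end{lemma}

\begin{proof}
Given $g$ on $G$, choose $z$ with $\sum_{y}(g(y)-z)^2\leq\mathcal E(g)/\lambda_1(Y)$. Let $\mathcal E_y$ be the part of $\mathcal E(g)$ coming from edges inside $S_y$. For $v\in S_y$ we have $(g(v)-z)^2\leq2(g(y)-z)^2+4\mathcal E_y$. Hence $\sum_vd_v(g(v)-z)^2\leq(2M/\lambda_1(Y)+4M)\,\mathcal E(g)$, and the result follows from $\lambda_1(Y)\leq2$.
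\end{proof}

The next lemma is the argument of Margulis \cite{Margulis}. It uses two classical facts about $\Gamma=SL_3(\mathbb Z)$. First, $\Gamma$ is finitely presented \cite[\S10]{Milnor}. Second, it has property~(T) \cite[Chapter~1]{BHV}: for every finite generating set there is $\varepsilon>0$ such that, in any unitary representation without nonzero invariant vectors, each vector $g$ is moved by at least $\varepsilon\|g\|$ by some generator.

\begin{lemma}
\label{lem:T}
There are a connected graph $X$ with even positive degrees and a constant $\gamma>0$ such that $X$ has arbitrarily large connected covers, and $\lambda_1(Y)\geq\gamma$ for every connected cover $Y$.
\end{lemma}

\begin{proof}
Take a finite connected two-dimensional simplicial complex with fundamental group $\Gamma$. After barycentric subdivision, every triangle of its graph is a face. Glue one new triangle, with a new vertex, along each edge. This makes all degrees even and does not change the fundamental group. Let $X$ be the resulting graph, $n_0$ its number of vertices, and $T$ a spanning tree with root $x_0$.

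By covering space theory, the connected covers $Y$ come from the transitive actions of $\Gamma$ on finite sets $\Omega$. Here $V(Y)=V(X)\times\Omega$, and $(x,\omega)$ is adjacent to $(y,s_{xy}\omega)$ for each edge $xy$ of $X$. The elements $s_{xy}$ are fixed, generate $\Gamma$, and are trivial on $T$. The quotients $SL_3(\mathbb Z/p\mathbb Z)$ give arbitrarily large $\Omega$.

Given $g$ on $Y$, write $g_x=g(x,\cdot)\in\ell^2(\Omega)$, and subtract a constant from $g$ so that $g_{x_0}$ has sum zero. Put $\rho=(n_0\mathcal E(g))^{1/2}$. The Cauchy--Schwarz inequality along paths of $T$ gives $\|g_x-g_{x_0}\|\leq\rho$. Also $\|g_y\circ s_{xy}-g_x\|\leq\rho$, so every generator moves $g_{x_0}$ by at most $3\rho$. By transitivity, no nonzero function of sum zero is invariant. Hence $\|g_{x_0}\|\leq3\rho/\varepsilon$, and $\sum_vd_vg(v)^2\leq n_0^3(1+3/\varepsilon)^2\mathcal E(g)$.
\end{proof}

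We begin with the range in which the result of \cite{ABJ} extends.

\begin{theorem}
\label{thm:poor}
Let $P$ be a clustering distribution in which every type $(d,t)$ has $t=0$ or clustering coefficient at most $1-6/\sqrt d$. Then $P$ has arbitrarily large connected realizations $G$ with
\[
\lambda_1(G)\leq\frac{K}{|E(G)|^2},
\]
where $K$ depends only on $P$. In particular, $P$ is not forcing.
\end{theorem}

\begin{proof}
Since $P$ is rational, it is realized by the disjoint union of a finite list of graphs from Lemma~\ref{lem:type}. Repeat the list $N\geq3$ times and call the graphs $G_1,G_2,\dots$, in cyclic order. In each $G_i$ delete an edge $u_iv_i$ that lies on a cycle but in no triangle, and add the edges $v_iu_{i+1}$. The resulting graph $G$ is connected and the degrees are unchanged. No triangle is destroyed. None is created, since the new edges are disjoint and join different $G_i$. So $G$ realizes $P$.

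Let $g=\cos(2\pi j/N)$ on the $j$th copy of the list. Then $\sum d_vg(v)=0$, $\sum d_vg(v)^2=|E(G)|$ and $\mathcal E(g)\leq4\pi^2/N$. The result follows because $N$ is proportional to $|E(G)|$.
\end{proof}

\begin{description}
\item[Remark] The exponent $2$ is optimal, because every connected graph has $\lambda_1\geq1/(2|E|\operatorname{diam}G)$ \cite[Lemma~1.9]{Chung}.
\end{description}

We construct forcing distributions in two stages. The first produces a distribution whose realizations are covers of a given graph with a block attached to each edge.

Let $X$ be a connected graph with $m\geq1$ edges. Number and orient them, so that edge $i$ has tail $x_i$ and head $y_i$. Put
\[
R=4|V(X)|,\qquad b_i=R^{m+2}+R^i,\qquad L=3R^{m+2}+R^{m+1},\qquad q=10L^2.
\]
A \emph{block of color $i$} on an edge with tail $x$ and head $y$ is a set $Q$ of $q+1$ new vertices, with disjoint subsets $U$ and $B$ of sizes $L-2b_i$ and $b_i$. The non-edges inside $Q$ form a perfect matching on $U$ and a triangle-free $2$-regular graph on $B$. The tail $x$ is joined to $U\cup B$, and the head $y$ is joined to $B$. The edge $xy$ is kept. All vertices of $Q$ then have degree $q$, and $\partial Q=L$.

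We assign \emph{level} $1$ to the vertices of $U$, level $2$ to those of $B$, and level $0$ to the rest of $Q$. By Lemma~\ref{lem:count} with $\alpha=0$,
\begin{equation}
w_v=\begin{cases}
L/2&\text{at level }0,\\
q-L/2+b_i&\text{at level }1,\\
2(q-1)-L/2&\text{at level }2.
\end{cases}
\label{levels}
\end{equation}
A \emph{decorated cover} is obtained from a cover of $X$ by placing a block of color $i$ on every edge lying over edge $i$, with the orientation lifted from $X$. A vertex lying over $x$ then has degree $D_x+\deg_Xx<L^2$, where
\[
D_x=\sum_{i:\,x_i=x}(L-b_i)+\sum_{i:\,y_i=x}b_i.
\]
The numbers of triangles that a block adds at its tail and at its head depend only on its color. Hence all decorated covers have the same clustering distribution, which we call $P_X$.

\begin{theorem}
\label{thm:cover}
Every realization of $P_X$ is a decorated cover of $X$.
\end{theorem}

\begin{proof}
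Let $G$ be a realization. For some $N>0$, every type occurs $N$ times as often in $G$ as in a decoration of $X$ itself. Each vertex $v$ of degree $q$ has a level $\ell_v$, read off from (\ref{levels}). We call the other vertices \emph{hubs}.

\smallskip\noindent\textbf{Claim 1:} The vertices of degree $q$ are partitioned into $Nm$ sets $Q$ of size $q+1$, with $\partial Q=L$ and $e_u=\ell_u$ for all $u\in Q$.

Let $v$ have level $0$, and let $Q=N[v]$. This set contains $L/2$ non-edges, so its vertices have degree at least $q-L/2$ and none is a hub. Thus Lemma~\ref{lem:count} applies with $\alpha=0$. We have $e_u=|H_u|\leq L/2$ and $\partial Q=L$, and the lemma gives $|w_u-e_uq|\leq L^2$. Since $|w_u-\ell_uq|\leq L$ by (\ref{levels}), it follows that $e_u=\ell_u$.

If two such sets share a vertex, they share at least $q-4$ of its neighbors. At most $L$ of these have positive level, so the sets share a vertex $z$ of level $0$, and both equal $N[z]$. Thus we obtain some number $m'$ of disjoint sets, which contain all vertices of level $0$.

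The levels sum to $L$ in each set and to $NmL$ in $G$, so $m'\leq Nm$. A set with $b$ vertices of level $2$ has $q+1-L+b$ vertices of level $0$. Counting the latter in $G$ gives
\[
m'(q+1-L)+\beta'=Nm(q+1-L)+\beta,
\]
where $\beta$ is the number of all vertices of level $2$ and $\beta'\leq\beta$ is the number lying in our sets. Hence $m'=Nm$. The sets therefore account for the whole sum of the levels, and contain all vertices of degree $q$.

\smallskip\noindent\textbf{Claim 2:} Each set $Q$ is a block on an edge between two hubs, and there are $N$ blocks of each color.

Compare (\ref{levels}) with Lemma~\ref{lem:count}. At level $2$ we get $\tau_v=\sigma_v=\nu_v=0$. At level $1$ the sets $H_v$ and $Z_v$ are singletons, so $\sigma_v$ equals the number $b_i$ given by the type of $v$.

Suppose $Q$ contains a vertex $v$ of level $1$, with $Z_v=\{x\}$. At most $\sigma_v+2<L/2$ of the edges leaving $Q$ do not end at $x$. Hence all vertices of level $1$ in $Q$ have the same outside neighbor $x$. Only the set $B$ of vertices of level $2$ in $Q$ can then contribute to $\sigma_v$, so $|B|\geq\sigma_v/2\geq5$. Each vertex of $B$ is nonadjacent to at most two others, so $B$ induces a connected graph.

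For $u\in B$, the equality $\sigma_u=0$ says that $Z_{u'}\subseteq Z_u$ for all $u'\in I_u$. Therefore all vertices of $B$ have the same two outside neighbors. One of these is $x$, since $v$ has a neighbor in $B$. The other, $y$, is adjacent to $x$, since $\nu_u=0$. It follows that $\sigma_v=|N(v)\cap B|\leq|B|$.

Now give each vertex $v$ of level $1$ the weight $1/(L-2\sigma_v)$, which depends only on its type. A set $Q$ has $L-2|B|$ such vertices, so its total weight is at most $1$. Equality holds only if it has vertices of level $1$ and each of them is adjacent to all of $B$. A block has weight exactly $1$, so the total weight in $G$ is $Nm$, and equality holds for every $Q$. Thus $|B|=b_i$ for some $i$. The non-edges of $Q$ form a perfect matching on the vertices of level $1$ and a $2$-regular graph on $B$, which is triangle-free because $\tau=0$ on $B$. The vertices $x,y$ have more than two neighbors in $Q$, so they are hubs by Claim~1. Counting the vertices of level $1$ by type shows that each color occurs $N$ times. This proves the claim.

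\smallskip
In particular $N$ is an integer. Label the hubs by vertices of $X$, using each label $N$ times, so that a hub labeled $x$ has the type that $x$ has in a decoration of $X$.

\smallskip\noindent\textbf{Claim 3:} A hub $z$ labeled $x$ has exactly $\deg_Xx$ neighbors among the hubs. It is the tail of one block of color $i$ if $x=x_i$ and of none otherwise, and likewise for heads.

The number of edges from $z$ to blocks is a multiple of $R$, and so is $D_x$. Since $\deg_Xx<R$, this number is at most $D_x$. Its sum over all hubs is $NmL=N\sum_xD_x$, so it equals $D_x$. This gives the first assertion.

Let $z$ be the tail of $p_i$ and the head of $r_i$ blocks of color $i$. Then
\[
D_x=R^{m+2}\sum_i(2p_i+r_i)+R^{m+1}\sum_ip_i+\sum_iR^i(r_i-p_i).
\]
The same equation holds for the values $p_i^0,r_i^0\in\{0,1\}$ asserted in the claim. Each block contributes at least $R^{m+2}$ to $D_x\leq3R^{m+2}\deg_Xx$, so $\sum_i(p_i+r_i)\leq3\deg_Xx$. Hence the coefficients of $R,\dots,R^{m+1}$ in the two equations differ by less than $R$. Reducing modulo $R^2,R^3,\dots$ in turn shows that they agree. So $p_i-r_i=p_i^0-r_i^0$, which implies $p_i\geq p_i^0$ because $p_i^0r_i^0=0$. As $\sum p_i=\sum p_i^0$, the claim follows.

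\smallskip
Let $Y$ be the subgraph induced on the hubs. By Claim~3, a block of color $i$ sits on an edge whose ends are labeled $x_i$ and $y_i$. So the blocks at a hub $z$ labeled $x$ provide one neighbor with each label in $N_X(x)$, and $z$ has no other neighbors in $Y$. Thus the labeling is a graph covering, and each edge of $Y$ carries exactly one block. Subtracting the triangles added by blocks, we find that $z$ lies in as many triangles of $Y$ as $x$ does in $X$. Hence every triangle lifts, and $Y$ is a cover.
\end{proof}

The distribution $P_X$ is irregular, and most of its vertices have clustering coefficient $1-O(q^{-3/2})$, far beyond the limit in Theorem~\ref{thm:poor}. The second stage removes both defects. A set $N[v]$ will now contain on the order of $k^{3/2}$ non-edges, so the types no longer determine directly how many neighbors a vertex has outside its block.

\begin{theorem}
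\label{thm:regular}
There is an absolute constant $c>0$ with the following property. Let $P$ be the clustering distribution of a graph whose degrees are even and at most $\Delta$. For every $k\geq k_0(\Delta)$ there is a clustering distribution $P^*$, with all degrees equal to $k$ and all clustering coefficients at most $1-c/\sqrt k$, such that:
\begin{enumerate}
\item[(i)] every connected realization of $P$ is a subgraph of a connected realization of $P^*$;
\item[(ii)] every connected realization $G$ of $P^*$ contains a connected realization $F$ of $P$ with $\lambda_1(G)\geq ck^{-5/2}\lambda_1(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be a small absolute constant, and let $k$ be large in terms of $\eta$ and $\Delta$. The constants in $O(\cdot)$ are absolute and do not depend on $\eta$. The interval $[\eta\sqrt k/2,\eta\sqrt k]$ contains three primes, whose product exceeds $k$, so one of them does not divide $k$. Let $h$ be twice this prime, and let $a=h-1$. Then $h$ is even, $\gcd(h,k)\leq2$, and $\eta\sqrt k\leq h\leq2\eta\sqrt k$. Choose
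\[
L_1\equiv k\pmod h,\qquad10h\leq L_1<11h,\qquad L_2=L_1+h.
\]

For $L\in\{L_1,L_2\}$, a \emph{pendant of width $L$} at a vertex $x$ consists of $k+h$ new vertices. A set $U$ of $L$ of them is joined to $x$, and the others are divided into groups of size $h$. The non-edges inside the pendant are the pairs within a group, together with an $h$-regular triangle-free graph on $U$. For the latter we take the circulant graph with differences $\pm1,\pm3,\dots,\pm(h-1)$ modulo $L$. All new vertices have degree $k$. We give level $1$ to the vertices of $U$ and level $0$ to the others. Lemma~\ref{lem:count} with $\alpha=a$ gives
\begin{equation}
w_v=\begin{cases}
(ak+L)/2&\text{at level }0,\\
(ak-L)/2-\binom a2+k-a&\text{at level }1.
\end{cases}
\label{pendant}
\end{equation}
These four values are distinct and lie between $ak/2$ and $hk$. A pendant of width $L_j$ adds $T_j=L_j(L_j-1-h)/2$ triangles at $x$.

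For each degree $d$ of $P$, the number $k-d$ exceeds $L_1L_2$ and is divisible by $\gcd(L_1,L_2)=\gcd(h,k)$. So we can fix nonnegative integers $n_1,n_2$, depending on $d$, with $k=d+n_1L_1+n_2L_2$. In a realization of $P$, attach $n_j$ pendants of width $L_j$ to each vertex of degree $d$. A vertex of type $(d,t)$ acquires the type $(k,t^*)$, where
\begin{equation}
k=d+n_1L_1+n_2L_2,\qquad t^*=t+n_1T_1+n_2T_2.
\label{hub}
\end{equation}
Note that $t^*\leq7hk$. The distribution of the resulting graph does not depend on the realization, and we call it $P^*$. Then (i) holds. The old vertices have clustering coefficient at most $1/2$, and the new ones at most $1-a/k\leq1-\eta/(2\sqrt k)$. It remains to prove (ii).

\smallskip\noindent\textbf{Claim 1:} For given $t^*$, the equations (\ref{hub}) have at most one integer solution $(d,t,n_1,n_2)$ with $0\leq d\leq\Delta$ and $0\leq t\leq\binom d2$.

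If there is a second solution, marked by primes, eliminating $n_1-n_1'$ gives
\[
(n_2'-n_2)L_2h=2(t-t')-(L_1-1-h)(d-d').
\]
The right side has absolute value at most $\Delta^2+L_2\Delta<L_2h$, so $n_2'=n_2$. Then $|n_1'-n_1|L_1\leq\Delta$, so $n_1'=n_1$, and the claim follows.

\smallskip
Let $G$ be any connected realization of $P^*$. Call a vertex \emph{dense} if it has one of the types (\ref{pendant}); its type then gives it a level $\ell_v$ and a width. Call the other vertices \emph{hubs}. By Claim~1, the type of a hub comes from a unique type $(d,t)$ of $P$, which we call its label. We first group the dense vertices into near-cliques, in the manner of Reed's dense decomposition \cite{Reed}.

\smallskip\noindent\textbf{Claim 2:} The dense vertices can be partitioned into sets $Q$, called \emph{clusters}, such that $e_v\leq4h$ and $|H_v|\leq4h$ for all $v\in Q$. In particular $|Q|=k+1+\alpha$ with $|\alpha|\leq4h$.

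Since $G$ is regular, $\delta(u,v)=|N[u]\setminus N[v]|$ is symmetric and satisfies the triangle inequality. For dense $v$,
\begin{equation}
\partial N[v]=\sum_{u\in N[v]}\delta(u,v)=2w_v\leq2hk.
\label{delta}
\end{equation}
Suppose $v$ is dense and $\delta(u,v)\leq k/2$. Then $N(u)$ contains at least $k/2$ vertices of $N[v]$. These contain at most $hk$ non-edges, and so more than $7hk$ edges. Hence $u$ is dense too. Summing $\delta(u,v)\leq\delta(u,z)+\delta(z,v)$ over $z\in N[u]\cap N[v]$ and using (\ref{delta}) now gives $\delta(u,v)\leq8h$. Therefore $\delta\leq k/2$ is an equivalence relation on the dense vertices, and we take its classes as clusters. Every $u\in Z_v$ has $\delta(u,v)>k/2$, and every $u\in H_v$ has at least $k/2$ neighbors in $N[v]$. Both bounds thus follow from (\ref{delta}).

\smallskip
For a cluster $Q$, let $\Lambda$ be its number of vertices of level $1$. Let $J$ be the number of edges from $Q$ to those hubs that have at least $h$ neighbors in $Q$. We call $Q$ \emph{standard} if
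\begin{itemize}
\item $|Q|=k+h$ and $\Lambda=L_j$ for some $j\in\{1,2\}$;
\item inside $Q$, all vertices of level $0$ are adjacent to all vertices of level $1$;
\item the edges leaving $Q$ are exactly $\Lambda$ edges joining its vertices of level $1$ to a single hub.
\end{itemize}
In that case each vertex of level $1$ is nonadjacent to exactly $h$ others of level $1$ in $Q$, so $Q$ adds $T_j$ triangles at its hub.

Put $\theta=1/(2L_2)$. Give each vertex of level $0$ and width $L$ the weight
\[
\frac{(1+\theta)L}{k+h-L},
\]
and let $W$ be the total weight in $Q$. A pendant of width $L$ has weight $(1+\theta)L$.

\smallskip\noindent\textbf{Claim 3:} A standard cluster has $W\leq(1+\theta)\Lambda$. Every other cluster has $W<\Lambda+\theta J/2$.

By Claim~2 we always have $W<2L_2$. If $\Lambda\geq2L_2$ or $J\geq8L_2^2$, the cluster is not standard and the assertion holds. So assume $\Lambda<2L_2$ and $J<8L_2^2$; thus $\Lambda=O(h)$ and $J=O(h^2)$.

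Apart from the hubs counted in $J$, a vertex outside $Q$ has at most $4h$ neighbors in $Q$. Hence $\sum_{u\in I_v}|Z_u\cap Z_v|\leq J+16h^2$ for $v\in Q$, and (\ref{sigma}) gives $\sigma_v=\partial Q-O(h^2)$. Also $\tau_v,\nu_v=O(h^2)$. Comparing Lemma~\ref{lem:count} with (\ref{pendant}), we obtain
\begin{equation}
\frac{\alpha k+\partial Q}{2}+e_vk=\frac{ak}{2}+\ell_vk+O(h^2)\qquad(v\in Q).
\label{rough}
\end{equation}
Since $h^2\leq4\eta^2k$ and $\eta$ is small, the integer $e_v-\ell_v$ has the same value $r$ throughout $Q$. As $Q$ contains vertices of level $0$, we have $0\leq r\leq4h$. Then $\partial Q=r|Q|+\Lambda=rk+O(h^2)$, and (\ref{rough}) yields $\alpha+3r=a$. In particular $|Q|\leq k+h$.

Let $v\in Q$ be a vertex of level $0$ whose width $L$ is as large as possible. Then $e_v=r$ and $|H_v|=\alpha+r$, so
\[
\tau_v\leq\binom{\alpha+r}{2},\qquad\nu_v\leq\binom r2,\qquad\sigma_v\leq r(k-r)+\Lambda.
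\]
Substituting these bounds and $\partial Q=r(k+1+\alpha)+\Lambda$ into Lemma~\ref{lem:count} gives
\[
ak+L=2w_v\leq(\alpha+3r)k+\Lambda-r(\alpha+2r+1).
\]
Since $\alpha+3r=a$ and $\alpha+r\geq0$, it follows that $\Lambda\geq L+r$. So $Q$ has at most $k+h-L$ vertices of level $0$, none heavier than $v$, and
\[
W\leq(1+\theta)L\leq L+\tfrac12.
\]
If $\Lambda>L$, then $W<\Lambda$ and we are done. It remains to show that $Q$ is standard when $\Lambda=L$.

In this case $r=0$, $\alpha=a$ and $\partial Q=L$. The two widths differ by $h$, so Lemma~\ref{lem:count} and (\ref{pendant}) give
\[
\tau_v\geq\binom a2-\frac h2\quad\text{at level }0,\qquad
\tau_u+\sigma_u\leq\frac h2\quad\text{at level }1,
\]
where the first inequality uses $\sigma_v\leq L$. It says that the $a$ vertices of $H_v$ span at most $h/2$ edges. If a vertex $u$ of level $1$ belonged to $H_v$, we would therefore have $|H_u\cap H_v|\geq h/2-2$ and $\tau_u\geq\binom{h/2-2}{2}-h/2>h/2$, a contradiction. So the two levels are completely joined. Finally, let $u$ have level $1$ and $Z_u=\{x\}$. At most $\sigma_u+|H_u|\leq3h/2$ of the $L$ edges leaving $Q$ do not end at $x$. Thus $x$ has more than $L/2\geq5h$ neighbors in $Q$. It is therefore the same vertex for all $u$, and it is a hub by Claim~2. This proves Claim~3.

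\smallskip
Define the \emph{load} of a hub as the number of its edges to standard clusters, plus half the number of its edges to those nonstandard clusters in which it has at least $h$ neighbors.

\smallskip\noindent\textbf{Claim 4:} A hub with label $(d,t)$ has load at most $k-d$. If equality holds, it has type $(d,t)$ after all standard clusters are deleted.

If the hub has at least $h$ neighbors in a nonstandard cluster, its load is at most $k-h/2<k-\Delta$. Otherwise its load is $k-d'$, where $d'$ and $t'$ denote its degree and its number of triangles after the deletion. If $d'>\Delta$ we are done. If $d'\leq\Delta$, then $d'$, $t'$ and the numbers of standard clusters of the two widths at the hub solve (\ref{hub}). So $(d',t')=(d,t)$ by Claim~1. This proves Claim~4.

\smallskip
Summing Claim~3 over the clusters and using Claim~4, we get
\[
\sum_QW\;\leq\;\sum_Q\Lambda+\theta\sum_{\text{hubs}}\text{load}\;\leq\;\sum_Q\Lambda+\theta\sum_{\text{hubs}}(k-d).
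\]
The two outer expressions are sums over the vertices of quantities that depend only on the type. They are equal for the graphs used to define $P^*$, and hence they are equal for $G$. Consequently every cluster is standard and every hub has load $k-d$. By Claim~4, the hubs induce a realization $F$ of $P$. It is connected, because each cluster is attached to a single hub.

A hub together with its clusters has total degree at most $k+k(k+h)k/L_1\leq k^{5/2}/\eta$. Within this set, each vertex is at distance at most two from the hub. Lemma~\ref{lem:compare} now gives (ii) with $c=\eta/10$.
\end{proof}

Combining the two stages gives our main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $k_0$ such that for every $k\geq k_0$ there is a forcing clustering distribution with all degrees equal to $k$ and all clustering coefficients at most $1-c/\sqrt k$. Every connected realization $G$ of it satisfies
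\[
\lambda_1(G)\geq c\,k^{-5/2}.
\]
\end{theorem}

\begin{proof}
Take $X$ and $\gamma$ from Lemma~\ref{lem:T}. The degrees in $P_X$ are even, and decorating the connected covers of $X$ gives arbitrarily large connected realizations of $P_X$. By Theorem~\ref{thm:cover}, any connected realization $F$ is the decoration of a cover $Y$. This cover is connected, since each block sits on an edge of $Y$. Grouping every block with its tail and applying Lemma~\ref{lem:compare}, we get $\lambda_1(F)\geq\gamma/(10M)$, where $M$ depends only on $X$. Now apply Theorem~\ref{thm:regular} to $P_X$ and decrease $c$.
\end{proof}

\begin{description}
\item[Remark] For $\kappa=1/2$ we have $|1-\kappa\lambda_i|\leq1-\lambda_1/2<e^{-\lambda_1/2}$ for $i\geq1$. So the system (\ref{coupled}) satisfies the stability condition (\ref{stable}) on every connected realization of this distribution, whatever its size, as soon as $\mu\leq ck^{-5/2}/2$.

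\item[Remark] The guaranteed gap must tend to zero as $k$ grows. By Theorem~\ref{thm:poor}, a forcing distribution with all degrees $k$ has a type with $w_v<3\sqrt k\,(k-1)$. Since $\partial N[v]=2w_v$, the bound (\ref{cheeger}) gives $\lambda_1<12/\sqrt k$ for every connected realization with at least $2k+2$ vertices.
\end{description}

The following example shows what the construction of \cite{ABJ} does to these networks, and why the distribution has to be prescribed exactly.

\begin{description}
\item[Example.] Let $G$ be a connected realization of the distribution in Theorem~\ref{thm:main}, and let $uv$ be an edge of a triangle. Take a second copy of $G$ with corresponding edge $u'v'$, and replace $uv$ and $u'v'$ by $uu'$ and $vv'$. The new graph $G'$ is connected and $k$-regular, and (\ref{cheeger}) gives $\lambda_1(G')\leq4/|E(G')|$. Only the vertices of the triangles on the two deleted edges have changed their type, and there are at most $2k+2$ of them. Thus a bounded number of errors in the triangle counts permits an arbitrarily small gap, in agreement with \cite{ABJ2}. By Theorem~\ref{thm:main}, any rewiring of $G'$ that corrects these errors, introduces no others and keeps the graph connected must raise the gap to at least $ck^{-5/2}$.
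\end{description}

\section{Discussion and conclusion}

Theorems~\ref{thm:poor} and \ref{thm:main} locate, up to a constant factor in the distance from $1$, the bound on the clustering coefficients under which the result of \cite{ABJ} extends to every clustering distribution. With the bound $1-6/\sqrt d$, there are always connected realizations whose gap has the smallest possible order. With the bound $1-c/\sqrt d$, there are distributions all of whose connected realizations are expanders. Expanders of bounded degree have logarithmic diameter \cite[Chapter~3]{Chung}. So for these distributions one defining feature of small-world networks, the clustering, forces the other, short distances.

The examples are not proposed as models of real networks. The constant $k_0$ given by the proof is enormous, and the constant in the bound on the gap is correspondingly small. Their purpose is to show that no construction can preserve degrees and clustering coefficients in general while making the gap arbitrarily small.

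Several questions remain. The largest gap that a forcing distribution can guarantee for $k$-regular graphs lies, for large $k$, between $ck^{-5/2}$ and $12k^{-1/2}$, and we have not determined its order. We also do not know whether every finitely supported rational degree distribution with large minimum degree, such as a truncated power law, is the degree distribution of a forcing clustering distribution. Finally, our proofs use the triangle counts of individual vertices. We do not know whether a gap can be forced when only the degree distribution and the average clustering coefficient of each degree are prescribed.

\end{document}
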